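# Burn-in and Minimax Regret for Thompson Sampling in Linear-Quadratic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that Thompson sampling with dynamic episodes has Bayesian regret at most $Cm\sqrt{nT}\log T+(dS)^{Cd}$ when controlling an unknown linear system with $n$ states and $m$ inputs. Here $d=n+m$, and $S$ measures the diffusiveness of the prior. Earlier guarantees for this algorithm assume that the optimal controller of every system in the prior's support stabilizes every other such system, and Gagrani et al. (2022) left open whether this can be relaxed. We remove the assumption and improve the leading term from $(n+m)\sqrt{nT}$ to the minimax order $m\sqrt{nT}$. The main tool is a multiplicative form of the trace-power potential lemma of Zhu, Duchi and Van Roy (2026). We also prove that a burn-in of $S^{\Omega(d)}$ is unavoidable in general, and that without a minimum episode length the regret can be exponential in $T$.

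## 1 Introduction

In adaptive linear-quadratic control, a controller observes a state $x_t\in\mathbb R^n$ and chooses an input $u_t\in\mathbb R^m$. It pays $c(x_t,u_t)=x_t^\top Qx_t+u_t^\top Ru_t$, and the state moves to
$$x_{t+1}=\theta_\star z_t+w_{t+1},\qquad z_t=\begin{bmatrix}x_t\\u_t\end{bmatrix},\qquad w_{t+1}\overset{\rm iid}{\sim}\mathsf N(0,I_n),\qquad x_0=0. \tag{1}$$
The unknown matrix $\theta_\star=[A_\star\ B_\star]\in\mathbb R^{n\times d}$ is drawn from a prior. After rescaling the cost, we may assume $Q\succeq I$ and $R\succeq I$.

Write $\|x\|_M^2=x^\top Mx$. A stabilizable system $\theta=[A\ B]$ has a unique positive definite Riccati solution $P=P(\theta)$ and an optimal gain $K=K(\theta)$, which satisfy
$$c(x,u)+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u-Kx\|^2_{R+B^\top PB}\quad\text{for all }x,u. \tag{2}$$
Its optimal average cost is $\operatorname{tr}P(\theta)$, so the Bayesian regret is
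$$\operatorname{Reg}(T)=\sum_{t=0}^{T-1}\mathbb E\big[c(x_t,u_t)-\operatorname{tr}P(\theta_\star)\big].$$

We study *Thompson sampling with dynamic episodes* (TSDE; Ouyang et al., 2020), with the minimum episode length $H\ge1$ introduced by Gagrani et al. (2022). In their notation, $H=T_{\min}+1$. Fix $\Sigma_0\succ0$, typically the prior covariance, and let
$$V_t=\Sigma_0^{-1}+\sum_{s<t}z_sz_s^\top .$$
Episode $k$ starts at time $t_k$ and has a planned length $\ell_k$, where $t_1=0$ and $\ell_1=H$. The algorithm draws $\theta_k$ from the posterior at time $t_k$ and plays $u_t=K(\theta_k)x_t$ until
$$t_{k+1}=\min\{t\ge t_k+H:\ t=t_k+\ell_k\ \text{ or }\ \det V_t>2\det V_{t_k}\}.$$
It then sets $\ell_{k+1}=t_{k+1}-t_k+1$. No exploration noise is added.

For a Gaussian prior restricted to a compact set $\Theta$, Gagrani et al. prove $\operatorname{Reg}(T)=\tilde O((n+m)\sqrt{nT})$, provided that
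$$A+BK(\theta')\ \text{ is stable for all }[A\ B]\in\Theta\text{ and all }\theta'\in\Theta. \tag{3}$$
Under (3), a stabilizing controller is known before any data arrive. The condition already fails for an unstable scalar system whose input gain has unknown sign. Gagrani et al. observe in their Section V that experiments show $\sqrt T$ regret even when (3) fails, and they raise the possibility of weakening it.

We show that (3) can be dropped (Section 2). Sampled controllers may then destabilize the system, and the difficulty is to bound the *expected* cost of the resulting bursts.

We use an idea from Zhu, Duchi and Van Roy (2026). In a linear bandit, they charge rounds of large leverage $\|z_t\|^2_{V_t^{-1}}$ to the decrease of $\operatorname{tr}V_t^{-p}$, a budget that does not grow with $T$. In control, such rounds multiply the state, so we must bound a product rather than a sum. A sharpened form of their inequality does this, with $p$ chosen according to the sample path (Section 3). A separate argument, based on the symmetry between $\theta_k$ and $\theta_\star$, gives the minimax leading term. Section 4 contains the lower bounds, and Section 5 treats non-Gaussian noise.

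**Related work.** The closest results are the following.

- Ouyang et al. (2020) analyze TSDE with $H=1$, assuming that all matrices in (3) are contractions. Gagrani et al. (2022) weaken this to (3).
- Kim et al. (2024) obtain $O(\sqrt T)$ Bayesian regret, with no logarithm, for a Langevin variant of Thompson sampling. It injects excitation, accepts only samples whose optimal closed loop is a contraction, and assumes that acceptance is likely in every episode.
- Abeille and Lazaric (2018) prove a high-probability frequentist $\tilde O(\sqrt T)$ bound for scalar systems. Kargin et al. (2022) treat all dimensions using an exploration phase and a fixed resampling period. Their bound is $\tilde O(d^d\sqrt T)$ in general, and is polynomial in $d$ when the optimal closed loop is nonsingular. Since costs are unbounded, these results do not bound expected regret.
- For optimistic algorithms, the high-probability bound of Abbasi-Yadkori and Szepesvári (2011) multiplies $\sqrt T$ by a factor exponential in $d$. Lale et al. (2022) make that factor additive by forcing early exploration.
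- Simchowitz and Foster (2020) identify $\tilde\Theta(m\sqrt{nT})$ as the minimax rate. Their algorithm uses injected noise and a known stabilizing controller.

## 2 Analysis

Let $L(\theta)=A+BK(\theta)$ and $Z(\theta)=\begin{bmatrix}I\\K(\theta)\end{bmatrix}$. Unmarked matrix norms are operator norms. We assume the following for some $D\ge1$, $\gamma<1$, $S\ge2$ and $\bar\theta\in\mathbb R^{n\times d}$.

- **(A1)** Almost surely, $\theta_\star$ is stabilizable and $P(\theta_\star)\preceq DI$.
- **(A2)** Almost surely, $\|L(\theta_\star)^j\|\le\gamma$ for all $j\ge H$.
- **(A3)** $\|\Sigma_0\|\le S^2$ and $\mathbb E\exp\big(\tfrac18\|(\theta_\star-\bar\theta)\Sigma_0^{-1/2}\|^2\big)\le S^d$.

None of these conditions applies one system's controller to another system. Taking $u=Kx$ in (2) gives $P=Q+K^\top RK+L^\top PL$, so (A1) implies
$$I\preceq Z^\top Z\preceq Q+K^\top RK\preceq P\preceq DI,\qquad L^\top PL\preceq(1-\tfrac1D)P,\qquad \|L^j\|^2\le D(1-\tfrac1D)^j. \tag{4}$$
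Thus (A2) holds with $\gamma=1/2$ whenever $H\ge D\log(4D)$. It holds with $H=1$ if the optimal closed loops are uniform contractions.

**Theorem 1.** *Under (A1)–(A3), there is a constant $C$, depending only on $(D,H,\gamma)$, such that TSDE satisfies*
$$\operatorname{Reg}(T)\le C\,m\sqrt{nT}\,\log T+(dS)^{Cd}\qquad\text{for all }T\ge1 .$$

The diffusiveness $S$ appears only in the second term, which does not depend on $T$. The next corollary answers the question of Gagrani et al.

**Corollary 2.** *Suppose the prior is either*

*(a) any distribution on a compact set of stabilizable systems, or*

*(b) a Gaussian with independent rows of covariance $\Sigma_0$, conditioned on an event of probability $q>0$ on which $P(\theta)$ exists and is bounded.*

*Let $D$ bound $\|P(\theta)\|$ on that set or event. Then the bound of Theorem 1 holds for every $H\ge D\log(4D)$, with a finite $S$.*

*Proof.* In case (a), $D$ is finite because $P$ is continuous, and (A3) holds for large $S$. For case (b), an $n\times d$ standard Gaussian matrix $Y$ satisfies $\mathbb P(\|Y\|>2\sqrt d+s)\le e^{-s^2/2}$. Hence $\mathbb Ee^{\|Y\|^2/8}\le2e^d$, and (A3) holds with $S=\max\{\|\Sigma_0\|^{1/2},4q^{-1/d}\}$. ∎

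### 2.1 Proof of Theorem 1

Throughout, $C$ denotes constants that depend only on $(D,H,\gamma)$, and $\nu=\min\{m,n\}$.

Let $\mathcal H_t=(z_0,\dots,z_{t-1},x_t)$ be the history. We may suppose that a sample $\tilde\theta_t$ is drawn from the posterior given $\mathcal H_t$ at every time $t$, and that $\theta_k=\tilde\theta_{t_k}$. Let $\mathcal F_t=\sigma(\theta_\star,w_1,\dots,w_t,\tilde\theta_0,\dots,\tilde\theta_t)$. Whether an episode starts at time $t$, and with what planned length, is determined by $z_0,\dots,z_{t-1}$.

Fix $T$. Let $N$ be the number of episodes that start before $T$, and let $\tau_k=\min\{t_{k+1},T\}-t_k$. Sums range over $k\le N$ and $t<T$. In a sum over $t$, the index $k$ denotes the episode containing $t$. We write $K_k,L_k,Z_k,P_k$ for the matrices of $\theta_k$, and set
$$U_k=V_{t_k},\qquad \Delta_k=\theta_\star-\theta_k,\qquad \Lambda=\log\frac{\det V_T}{\det V_0},$$
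$$X=\max\Big\{1,\max_{t\le T}\|x_t\|\Big\},\qquad \beta=\max\Big\{2,\ \max_{1\le t\le T}\|w_t\|,\ \max_{k\le N}\|\Delta_kU_k^{1/2}\|\Big\}.$$

Call a time $t<T$ *regular* if $\det V_{t+1}\le2\det U_k$, and *irregular* otherwise. The schedule has three properties.

- **(E1)** Each episode has at most $H$ irregular times, and at most $2\Lambda$ episodes have any. Indeed, an irregular time $t$ forces $t_{k+1}\le\max\{t+1,t_k+H\}$, and its episode adds more than $\log2$ to $\Lambda$.
- **(E2)** The sequence $\ell_1,\dots,\ell_N$ takes each value at most $1+2\Lambda$ times. This is because $\ell_{k+1}=\ell_k+1$ unless episode $k$ has an irregular time.
- **(E3)** By telescoping, $\sum_k(\ell_k-\tau_k)\le N+H$. Also, $N\le1+(1+2\Lambda)j+T/j$ for every integer $j\ge1$. To see this, apply (E2) to the episodes with $\ell_k\le j$, and note that $\ell_k>j$ with $k\ge2$ implies $\tau_{k-1}\ge j$.

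#### 2.1.1 Bounding the state

We need two lemmas. The first holds on every sample path and is proved in Section 3.

**Lemma 3 (Multiplicative potential lemma).** *Let $a>0$ satisfy $aS\ge e$. Define $r_t=\|z_t\|_{U_k^{-1}}/\|z_t\|$ if $\|z_t\|_{U_k^{-1}}\ge aS$, and $r_t=0$ otherwise. Then*
$$\prod_{t<T}(1+ar_t)\le(aS)^{5Hd}.$$

The second is a confidence bound, proved in Appendix B.1.

**Lemma 4.** *There is a random variable $\xi\ge0$ with $\mathbb P(\xi>s)\le e^{-s}$ for all $s\geq 0$, such that $\beta^2\le C(\Lambda+d\log(ST)+\xi)$.*

Together they control the state without any knowledge of whether $K_k$ stabilizes $\theta_\star$.

**Proposition 5.** *There is $C_0=C_0(D,H,\gamma)$ such that, for $T\ge T_0:=\lceil(dS)^{C_0d}\rceil$,*
$$\beta^2+\Lambda\le C(d\log T+\xi),\qquad X\le(Te^\xi)^{1/100},\qquad dS\le T^{1/100}.$$

*Proof.* By (A2) and (4), there is $\rho\in[\frac12,1)$, depending only on $(D,\gamma)$, such that $\|L_k^j\|\le\rho^j$ for $j\ge H$ and $\|L_k^j\|\le\sqrt D\rho^j$ for all $j$. An interval of $j$ steps consists of complete episodes and at most two fragments. The product of the matrices $L_k$ along it therefore has norm at most $D\rho^j$.

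Since $x_{t+1}=L_kx_t+\Delta_kz_t+w_{t+1}$, it follows that $\|x_t\|\le y_t$, where
$$y_0=0,\qquad y_{t+1}=\rho y_t+D\big(\|\Delta_kz_t\|+\|w_{t+1}\|\big).$$
Apply Lemma 3 with $a=D^{3/2}\beta/\rho$. We have
$$\|\Delta_kz_t\|\le\beta\|z_t\|_{U_k^{-1}}\le\beta aS+\beta r_t\sqrt D\,y_t,$$
so $y_{t+1}\le\rho(1+ar_t)y_t+2D\beta aS$. Unrolling this recursion gives
$$X\le\frac{2D\beta aS}{1-\rho}(aS)^{5Hd}\le(S\beta)^{Cd}. \tag{5}$$

Next, $I\preceq S^2V_0$ and $\|z_t\|^2\le DX^2$, so
$$V_T\preceq(1+S^2DTX^2)V_0 . \tag{6}$$
By (5) and (6), $\Lambda\le d\log T+Cd^2\log(S\beta)$. Insert this into Lemma 4, and use the inequality $\alpha\log y\le\epsilon y+\alpha\log(\alpha/\epsilon)$ with $y=\beta^2$. The result is
$$\beta^2+\Lambda\le C\big(d\log T+d^2\log(dS)+\xi\big),$$
which proves the first claim for any $C_0\ge1$.

Return to (5), and use the same inequality with $y=\log T+\xi$:
$$\log X\le Cd\log(dS)+Cd\log(\log T+\xi)\le C'd\log(dS)+\tfrac1{200}(\log T+\xi).$$
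The constant $C'$ does not depend on $C_0$. Taking $C_0\ge\max\{200C',100\}$ proves the other two claims. ∎

Until Section 2.1.4, assume $T\ge T_0$. Let $\mathcal E=\{\xi\le4\log T\}$. On $\mathcal E$ we have $X^2\le T^{1/10}$ and $\beta\le b$, where $b^2:=Cd\log T\ge\nu$. Since $\mathbb P(\mathcal E^c)\le T^{-4}$, Proposition 5 and Cauchy–Schwarz give
$$\mathbb E\big[\mathbf 1_{\mathcal E^c}\,\nu TS^2\beta^2X^2\big]\le C. \tag{7}$$
Proposition 5, and (E3) with $j=\lceil\sqrt{T/(d\log T)}\rceil$, also give
$$\mathbb E\Lambda\le Cd\log T,\qquad \mathbb EN\le C\sqrt{dT\log T}. \tag{8}$$

For two systems $\theta$ and $\theta'$, mark the matrices of $\theta'$ with primes and define
$$G(\theta,\theta')=(K'-K)^\top(R+B^\top PB)(K'-K).$$
This matrix is positive semidefinite and has rank at most $\nu$. By (2),
$$P+G(\theta,\theta')=Q+K'^\top RK'+(\theta Z')^\top P(\theta Z'). \tag{9}$$
Let $G_k=G(\theta_\star,\theta_k)$, and let $F_k=\theta_\star Z_k=L_k+\Delta_kZ_k$ be the true closed loop in episode $k$. Since $\|\Delta_k\|\le S\beta$, (9) yields
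$$\|G_k\|\le D(1+\|F_k\|^2)\le CS^2\beta^2. \tag{10}$$

Call episode $k$ *accurate* if $\|\Delta_kZ_k\|\le\epsilon_0:=1/(4D^{3/2})$. Apply (2) to $\theta_\star$, take expectations, and telescope. All terms are integrable by Proposition 5. Dropping the final term $-\mathbb E\|x_T\|^2_{P(\theta_\star)}$, we obtain
$$\operatorname{Reg}(T)\le\underbrace{\mathbb E\sum_{t:\,k\text{ accurate}}x_t^\top G_kx_t}_{(I)}+\underbrace{\mathbb E\sum_{t:\,k\text{ inaccurate}}x_t^\top G_kx_t}_{(II)}. \tag{11}$$

#### 2.1.2 Term (I): accurate episodes

In an accurate episode, (4) shows that $F_k$ contracts $\|\cdot\|_{P_k}$ by the factor $\sqrt{1-1/D}+\sqrt D\epsilon_0\le1-1/(4D)$. Hence $\sum_{j\geq0}\|F_k^j\|^2\le4D^2$, and $\operatorname{tr}G_k\le C\nu$ by (10).

Continue the recursion $x_{t+1}=F_kx_t+w_{t+1}$ for the full planned length $\ell_k$. This can only increase the episode's sum in (11). Conditioning on $\mathcal F_{t_k}$ then gives
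$$(I)\le4D^2\,\mathbb E\sum_{k\text{ accurate}}\operatorname{tr}(G_k)\big(\ell_k+\|x_{t_k}\|^2\big).$$
By (7) and (E3), the event $\mathcal E^c$ contributes at most $C$. On $\mathcal E$, we have $\|x_{t_k}\|^2\le\ell_k$ except in at most $T^{1/10}(1+2\Lambda)$ episodes, by (E2). The initial states of those episodes contribute at most $C\nu T^{1/5}d\log T\le C\sqrt T$. Therefore
$$(I)\le C\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{k\text{ accurate}}\ell_k\operatorname{tr}G_k\Big]+C\sqrt T. \tag{12}$$

The next lemma, proved in Appendix B.2, is the source of the improved dimension dependence. Its only first-order term involves $\Delta(Z'-Z)=(B-B')(K'-K)$, which does not contain $A-A'$.

**Lemma 6.** *Let $\theta,\theta'$ be stabilizable with $P,P'\preceq DI$, and let $\Delta=\theta-\theta'$. Then*
$$\operatorname{tr}G(\theta,\theta')\le C\Big(\sqrt\nu\,\|\Delta(Z'-Z)\|_F+\|\Delta Z\|_F^2+\|\Delta Z'\|_F^2\Big).$$

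Partition $d\times d$ matrices into state and input blocks, and let $W(V)=V^{uu}-V^{ux}(V^{xx})^{-1}V^{xu}$ be the Schur complement. Set $W_k=W(U_k)$ and $\hat K_k=U_k^{ux}(U_k^{xx})^{-1}$, and define
$$f_k(\theta)=\|U_k^{-1/2}Z(\theta)\|_F,\qquad h_k(\theta)=\|W_k^{-1/2}(K(\theta)-\hat K_k)\|_F .$$
The input block of $U_k^{-1}$ is $W_k^{-1}$, so
$$\|\Delta_kZ(\theta)\|_F\le\beta f_k(\theta),\qquad \|\Delta_k(Z_k-Z(\theta_\star))\|_F\le\beta\big(h_k(\theta_k)+h_k(\theta_\star)\big).$$
Combine these bounds with Lemma 6 and $\operatorname{tr}G_k\le C\nu$. On $\mathcal E$, every accurate episode then satisfies
$$\operatorname{tr}G_k\le C\big(\psi_k(\theta_k)+\psi_k(\theta_\star)\big),\qquad \psi_k(\theta):=\min\{\nu,b\sqrt\nu\,h_k(\theta)\}+\min\{\nu,b^2f_k(\theta)^2\}.$$

The right side is nonnegative, so we may drop both restrictions in (12). The event $\{k\le N\}$, the length $\ell_k$ and the function $\psi_k$ are determined by the history at time $t_k$. Given that history, $\theta_k$ and $\theta_\star$ have the same law. Hence
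$$\mathbb E\sum_k\ell_k\psi_k(\theta_\star)=\mathbb E\sum_k\ell_k\psi_k(\theta_k)\le\mathbb E\sum_k\tau_k\psi_k(\theta_k)+2\nu(\mathbb EN+H), \tag{13}$$
where the inequality uses (E3) and $\psi_k\le2\nu$.

The last sum involves only controllers that were actually played. The following lemma, proved in Appendix B.3, bounds it.

**Lemma 7.** *For $T\ge T_0$ and every $\lambda>0$,*
$$\mathbb E\sum_k\tau_k\min\{1,f_k(\theta_k)^2\}\le Cd\log T,$$
$$\mathbb E\sum_k\tau_k\min\{1,\lambda h_k(\theta_k)\}\le C\lambda\sqrt{mT\log T}+Cd\log T .$$

Apply it with $\lambda=b/\sqrt\nu$, recalling that $\nu\le b^2$. Together with (8), (12) and (13), this gives
$$(I)\le C\Big(b\sqrt{\nu mT\log T}+d^2\log^2T+\nu\sqrt{dT\log T}+\sqrt T\Big)\le Cm\sqrt{nT}\log T. \tag{14}$$
The last step uses $\nu d\le2mn$, $\nu\le m$ and $d\le T^{1/100}$.

#### 2.1.3 Term (II): inaccurate episodes

By (7) and (10), the event $\mathcal E^c$ contributes at most $C$. On $\mathcal E$, an inaccurate episode has $f_k(\theta_k)\ge\epsilon_0/b$. By Lemma 7, the expected number of steps spent in such episodes on $\mathcal E$ is at most $Cb^2d\log T$. By (10), each such step contributes at most $CS^2b^2T^{1/10}$. Since $dS\le T^{1/100}$,
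$$(II)\le CS^2d^3T^{1/10}\log^3T+C\le C\sqrt T. \tag{15}$$

#### 2.1.4 Completing the proof

For $T\ge T_0$, the theorem follows from (11), (14) and (15). For $T<T_0$, use $c(x_t,u_t)\le D\|x_t\|^2$ and Proposition 5 at horizon $T_0$:
$$\operatorname{Reg}(T)\le DT_0\,\mathbb E\max_{t\le T_0}\|x_t\|^2\le CT_0^2\le(dS)^{Cd}.\qquad∎$$

## 3 The multiplicative potential lemma

Traces of negative powers of $V_t$ have served as potentials in several earlier works.

- Guo and Chen (1991) use the decrements of $\operatorname{tr}V_t^{-1}$ to prove almost sure stability of self-tuning regulators. Our recursion for $y_t$ follows their pattern. With exponent one, however, the analogue of (5) is exponential in $\beta^2$, and Lemma 4 does not make such a bound integrable.
- Zhu, Duchi and Van Roy (2026) allow any $p\in(0,1]$. When the leverage $q=\|z\|^2_{V^{-1}}$ exceeds $2$, their proof shows that a rank-one update lowers $\operatorname{tr}V^{-p}$ by at least $\frac{2p}3(q/\|z\|^2)^p$.
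- Cosson et al. (2026) use the trace of the square root of a posterior covariance in contextual search. The case $p=1/2$ of Lemma 8 below also follows from their Lemma 1.2.

We take $p$ close to zero, where the factor $2p/3$ would cost an extra logarithm in the exponent of the burn-in. Integrating the Hölder step of Zhu et al. along the update removes this loss when the leverage is large.

**Lemma 8.** *Let $V\succ0$, $z\ne0$, $p>0$ and $q=\|z\|^2_{V^{-1}}$. Then*
$$\operatorname{tr}V^{-p}-\operatorname{tr}(V+zz^\top)^{-p}\ge\big(1-(1+q)^{-p}\big)\Big(\frac q{\|z\|^2}\Big)^p .$$

*Proof.* Let $V(s)=V+szz^\top$. The Sherman–Morrison formula gives $z^\top V(s)^{-1}z=q/(1+sq)$. Apply Jensen's inequality in an eigenbasis of $V(s)$, with the squared coordinates of $z/\|z\|$ as weights:
$$-\frac{d}{ds}\operatorname{tr}V(s)^{-p}=p\,z^\top V(s)^{-1-p}z\ge\frac p{\|z\|^{2p}}\Big(\frac q{1+sq}\Big)^{1+p}.$$
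Now integrate over $s\in[0,1]$. ∎

Equality holds when $z$ is an eigenvector of $V$. The lemma needs no bound on $\|z\|$, which is essential because we use it to bound the state.

### 3.1 Proof of Lemma 3

Let $p=1/(2\log(aS))\le1/2$, so that $(aS)^{2p}=e$, and put $U_{N+1}=V_T$.

Suppose that $r_t>0$. Then $q=\|z_t\|^2_{U_k^{-1}}\ge(aS)^2$, so $(1+q)^{-p}\le1/e$. Moreover $U_k+z_tz_t^\top\preceq U_{k+1}$, and $V\mapsto\operatorname{tr}V^{-p}$ is decreasing in the semidefinite order. Lemma 8 therefore gives
$$(1-e^{-1})\,r_t^{2p}\le\operatorname{tr}U_k^{-p}-\operatorname{tr}U_{k+1}^{-p}.$$
Such a time is irregular, because $\det V_{t+1}\ge(1+q)\det U_k$. By (E1), each episode contains at most $H$ of them. Telescoping yields
$$\sum_tr_t^{2p}\le\frac{H\operatorname{tr}\Sigma_0^p}{1-e^{-1}}\le\frac{HdS^{2p}}{1-e^{-1}} .$$
Finally, $(1+y)^{2p}\le1+y^{2p}\le\exp(y^{2p})$ for $y\ge0$. Hence
$$\sum_t\log(1+ar_t)\le\frac{a^{2p}}{2p}\sum_tr_t^{2p}\le\frac e{1-e^{-1}}\,Hd\log(aS)\le5Hd\log(aS).\qquad∎$$

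## 4 Lower bounds

The leading term in Theorem 1 has the minimax order of Simchowitz and Foster (2020), up to logarithms. We now show that the burn-in and the minimum episode length are also needed. Both proofs are in Appendix A.

The first result is a Bayesian version of the random-matrix argument of Chen and Hazan (2021).

**Theorem 9.** *Let $m=n\ge3$, $S\ge2$ and $Q=R=I$. There is a prior satisfying (A1)–(A3) with $(D,H,\gamma)=(2,1,\frac12)$ and $\Sigma_0=S^2I$ under which every policy has*
$$\operatorname{Reg}(T)\ge n(S^2/2)^{\lfloor n/3\rfloor}-3n^2\qquad\text{for all }T\ge n .$$

For $m=n$ and $S\ge d$, this matches the burn-in $(dS)^{Cd}$ up to the constant in the exponent.

The second result shows that (A2) cannot be omitted from Theorem 1.

**Theorem 10.** *Let $n=2$, $m=1$, $Q=I$, $R=1$ and $\Sigma_0=I$. There are a numerical constant $M$ and a prior on two controllable systems for which TSDE with $H=1$ has*
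$$\operatorname{Reg}(T)\ge4M^{-2}\,2^T-2M^4T\qquad\text{for all }T\ge2 .$$
*The same bound holds for Thompson sampling that resamples at every step.*

On this same prior, Corollary 2 gives regret $O(\sqrt T\log T)$ once $H$ is a sufficiently large constant.

## 5 Generalization to sub-Gaussian noise

The proof never uses the form of the posterior, so it extends beyond Gaussian noise.

**Theorem 11.** *Let the $w_t$ in (1) be i.i.d. with a known law that has mean zero and covariance $I$, and satisfies $\mathbb Ee^{v^\top w_t}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. Then Theorem 1 holds with $C$ depending also on $\sigma$.*

*Proof.* Beyond its first two moments, the noise law enters in two places. The first is Lemma 4, where the noise terms acquire a factor $\sigma^2$.

The second is the small-ball estimate (17). For fixed $J$ and $\mu$, let $Y=\|J(\mu+w_t)\|^2$, so that $\mathbb EY=\|J\mu\|^2+\|J\|_F^2$. Minkowski's inequality over the rows of $J$, together with the sub-Gaussian fourth-moment bound, gives $(\mathbb EY^2)^{1/2}\le C\sigma^2\,\mathbb EY$. By the Paley–Zygmund inequality, (17) holds with $c/\sigma^4$ in place of $1/4$, for a numerical constant $c>0$. ∎

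## 6 Conclusions

With a constant minimum episode length, Thompson sampling learns to control an unknown linear system at the minimax rate, up to a logarithm. It needs neither a stabilizing controller nor added excitation. The cost of early instability is additive, and a trace-power potential determines its order in the exponent.

Three questions remain. We do not know whether the factor $\log T$ is necessary. The prior in Theorem 10 is discrete, so $H=1$ might still suffice for truncated Gaussian priors. Finally, our argument needs exact sampling under a correctly specified prior, and it gives no worst-case frequentist guarantee.

## A Proofs of the lower bounds

### A.1 Proof of Theorem 9

Let $A_\star=SO$ and $B_\star=SI$, where $O$ is a Haar-distributed orthogonal matrix. Then $P(\theta_\star)=\pi I$, where $\pi\in[1,2]$ is the positive fixed point of
$$\Phi(y)=1+\frac{S^2y}{1+S^2y}.$$
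Also $\|L(\theta_\star)\|=S/(1+S^2\pi)\le1/2$, and (A3) holds with $\bar\theta=0$.

*Growth of the state.* Let $E_t=\operatorname{span}(x_1,\dots,x_t)$, and let $v_t$ be the component of $x_t$ orthogonal to $E_{t-1}$. Let $\mathcal G_t$ be generated by the policy's random seed, the whole noise sequence, and $Ox_1,\dots,Ox_{t-1}$. Then $x_1,\dots,x_t$ and $u_t$ are $\mathcal G_t$-measurable, and so is $x_{t+1}-SOv_t$.

By induction and the invariance of Haar measure, given $\mathcal G_t$, the restriction of $O$ to $E_{t-1}^\perp$ is a uniformly random isometry onto $(OE_{t-1})^\perp$. Thus $Ov_t$ is uniform on a sphere of radius $\|v_t\|$ in a subspace of dimension at least $n-t+1$. Since $\dim E_t\le t$, for $t\le n/3$ we get
$$\mathbb E\big[\|v_{t+1}\|^2\mid\mathcal G_t\big]\ge S^2\|v_t\|^2\Big(1-\frac t{n-t+1}\Big)\ge\frac{S^2}2\|v_t\|^2 .$$
Let $j=\lfloor n/3\rfloor$. Because $\mathbb E\|v_1\|^2\ge n$, we conclude that $\mathbb E\|x_{j+1}\|^2\ge n(S^2/2)^j$.

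*Cost of the remaining steps.* Let $\pi_1=1$ and $\pi_{i+1}=\Phi(\pi_i)$. Since $0\le\Phi'\le1/4$ on $[1,\infty)$, we have $\pi_i\ge1$ and $\pi-\pi_i\le4^{1-i}$. By finite-horizon dynamic programming, even a controller that knows $\theta_\star$ pays at least
$$\mathbb E\|x_{j+1}\|^2+n\sum_{i=1}^{T-j-2}\pi_i$$
over the times $j+1,\dots,T-1$. Subtracting $Tn\pi$ gives
$$\operatorname{Reg}(T)\ge n(S^2/2)^j-2n(j+2)-\tfrac43n\ge n(S^2/2)^j-3n^2.\qquad∎$$

### A.2 Proof of Theorem 10

Let $\varphi$ be the standard normal density. Set $c_0=2\varphi(3)\varphi(5)/(1+e^9)$ and $M=8/c_0$, so that $M\ge6$. The prior is uniform on the two systems
$$\theta^{(i)}=[A\ \ e_i],\qquad A=\begin{bmatrix}0&M\\M&0\end{bmatrix},\qquad i\in\{1,2\}.$$
The equations $p_1=1+M^2p_2$ and $p_2=1+M^2p_1/(1+p_1)$ have a positive solution, by the intermediate value theorem, and it satisfies $p_1+p_2\le2M^4$. Substitution in (2) shows that $P(\theta^{(1)})=\operatorname{diag}(p_1,p_2)$ and $P(\theta^{(2)})=\operatorname{diag}(p_2,p_1)$. The optimal gains are
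$$K(\theta^{(i)})x=-\kappa\,x(j),\qquad j\ne i,\qquad \kappa=\frac{Mp_1}{1+p_1}\le M .$$

Each gain reads only one coordinate. We construct an event on which the samples alternate so that the gain always reads the small coordinate. The state then grows while the posterior stays balanced.

Condition on $\theta_\star=\theta^{(1)}$. The posterior log-odds $\lambda_t$ of $\theta^{(1)}$ satisfy $\lambda_1=0$ and
$$\lambda_{t+1}-\lambda_t=u_t\big(w_{t+1}(1)-w_{t+1}(2)+u_t\big). \tag{16}$$
Let $(i_t,j_t)=(1,2)$ for odd $t$ and $(2,1)$ for even $t$, and put $a_t=|x_t(i_t)|$. Let $\mathcal A_t$ be the event that:

- $a_1\ge2$;
- for $1\le s\le t$, an episode starts at $s$, $|x_s(j_s)|\le1/M$, and $|\lambda_s|\le9$;
- for $1\le s<t$, the sample at time $s$ is $\theta^{(i_s)}$, and $a_{s+1}\ge Ma_s/2$.

Since $x_1=w_1$ and $\ell_1=1$, we have $\mathbb P(\mathcal A_1)\ge c_0/M$. Given the past on $\mathcal A_t$, consider three independent requirements.

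1. The sample at time $t$ is $\theta^{(i_t)}$. This has probability at least $1/(1+e^9)$, and it gives $|u_t|\le1$.
2. With that input, $|x_{t+1}(i_t)|\le1/M$. The conditional mean of this coordinate lies in $[-2,2]$. The requirement therefore places $w_{t+1}(i_t)$ in an interval of length $2/M$ inside $[-3,3]$, which has probability at least $2\varphi(3)/M$.
3. The coordinate $w_{t+1}(j_t)$ lies in whichever of $[4,5]$ and $[-5,-4]$ makes its contribution to (16) weakly opposite in sign to $\lambda_t$. This has probability at least $\varphi(5)$.

We check that these requirements imply $\mathcal A_{t+1}$. Because $|w_{t+1}(i_t)|+|u_t|\le4$, the whole increment (16) is weakly opposite in sign to $\lambda_t$, and its magnitude is at most $9$. Hence $|\lambda_{t+1}|\le9$. Next, $a_{t+1}\ge Ma_t-6\ge Ma_t/2$. Finally, for $1\le s<t$ we have $\|z_s\|^2\le\frac32a_s^2$ and $a_{s+1}\ge3a_s$, so
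$$\|V_t\|\le1+\tfrac3{16}a_t^2<\|z_t\|^2 .$$
It follows that $\det V_{t+1}>2\det V_t$, and a new episode starts at $t+1$. This last check is unnecessary for an algorithm that always resamples.

By induction, $\mathbb P(\mathcal A_t\mid\theta_\star=\theta^{(1)})\ge(c_0/M)^t$. Therefore
$$\mathbb E\|x_t\|^2\ge\tfrac12(c_0/M)^t\cdot4(M/2)^{2(t-1)}=8M^{-2}2^t .$$
The theorem follows from $\operatorname{Reg}(T)\ge\mathbb E\|x_{T-1}\|^2-T(p_1+p_2)$. ∎

## B Technical proofs for Section 2

### B.1 Proof of Lemma 4

Let $\Lambda_t=\log(\det V_t/\det V_0)$. We use Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011). It states that if $z_s$ and the scalars $\zeta_s$ are adapted to $(\mathcal F_s)$, and $\zeta_{s+1}$ is $1$-sub-Gaussian given $\mathcal F_s$, then with probability at least $1-\delta$,
$$\Big\|\sum_{s<t}\zeta_{s+1}z_s\Big\|^2_{V_t^{-1}}\le\Lambda_t+2\log(1/\delta)\quad\text{for all }t .$$

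Let $Y_t=\sum_{s<t}w_{s+1}z_s^\top$. Apply this bound to $\zeta_s=v^\top w_s$, with $v$ ranging over a $\frac12$-net of the unit sphere of size at most $5^n$. With probability at least $1-\delta$,
$$\|Y_tV_t^{-1/2}\|^2\le4\Lambda_t+8\log(5^n/\delta).$$
The same net gives $\|w_t\|^2\le8\log(5^n/\delta)$ with probability at least $1-\delta$. By (A3) and Markov's inequality, $\|(\theta_\star-\bar\theta)V_0^{1/2}\|^2\le8\log(S^d/\delta)$ with probability at least $1-\delta$.

The ridge estimate $\hat\theta_t=(\bar\theta V_0+\sum_{s<t}x_{s+1}z_s^\top)V_t^{-1}$ satisfies
$$(\hat\theta_t-\theta_\star)V_t^{1/2}=Y_tV_t^{-1/2}+(\bar\theta-\theta_\star)V_0V_t^{-1/2}.$$
Since $V_0\preceq V_t$, with probability at least $1-2\delta$,
$$\|(\hat\theta_t-\theta_\star)V_t^{1/2}\|^2\le8\Lambda_t+16\log\big((5S)^d/\delta^2\big).$$
This event depends only on $(\mathcal H_t,\theta_\star)$, which has the same law as $(\mathcal H_t,\tilde\theta_t)$. As in Russo and Van Roy (2014), the bound therefore holds for $\tilde\theta_t$ with the same probability.

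Take $\delta=e^{-s}/(5T)$ and a union bound over time. For a numerical constant $C$ and all $s\ge0$,
$$\mathbb P\big(\beta^2>C(\Lambda+d\log(ST)+s)\big)\le e^{-s}.$$
Now set $\xi=(\beta^2/C-\Lambda-d\log(ST))_+$. ∎

### B.2 Proof of Lemma 6

Let $g=\operatorname{tr}G(\theta,\theta')$ and $\epsilon^2=\|\Delta Z\|_F^2+\|\Delta Z'\|_F^2$. Let $\Gamma$ solve $\Gamma=I+L\Gamma L^\top$, and define $\Gamma'$ likewise. By (4), both matrices lie between $I$ and $D^2I$.

Subtract $P'=Q+K'^\top RK'+L'^\top P'L'$ from (9), and use $\theta Z'=L'+\Delta Z'$:
$$G(\theta,\theta')=(P'-P)-L'^\top(P'-P)L'+(L'+\Delta Z')^\top P(L'+\Delta Z')-L'^\top PL' .$$
Taking the trace against $\Gamma'$ gives
$$g\le\operatorname{tr}(P'-P)+2\langle PL'\Gamma',\Delta Z'\rangle+D^3\|\Delta Z'\|_F^2 .$$
Exchanging the two systems gives
$$0\le\operatorname{tr}(P-P')-2\langle P'L\Gamma,\Delta Z\rangle+D^3\|\Delta Z\|_F^2 .$$
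When we add these inequalities, the optimal costs cancel:
$$g\le2\langle PL'\Gamma',\Delta(Z'-Z)\rangle+2\langle PL'\Gamma'-P'L\Gamma,\Delta Z\rangle+D^3\epsilon^2 .$$
The matrix $\Delta(Z'-Z)$ has rank at most $\nu$, and $\|PL'\Gamma'\|\le C$. The first term is therefore at most $C\sqrt\nu\,\|\Delta(Z'-Z)\|_F$.

For the second term, $P\succeq I$ implies
$$\|R^{1/2}(K'-K)\|_F^2+\|B(K'-K)\|_F^2\le g.$$
Since $L'-L=B(K'-K)-\Delta Z'$, we get $\|L'-L\|_F\le\sqrt g+\epsilon$. We also have the Lyapunov equations
$$\Gamma-\Gamma'=L(\Gamma-\Gamma')L^\top+\big[L\Gamma'L^\top-L'\Gamma'L'^\top\big],$$
$$P-P'=L^\top(P-P')L+\big[L^\top P'L-L'^\top P'L'+K^\top RK-K'^\top RK'\big].$$
By (4), each bracket has Frobenius norm at most $C(\sqrt g+\epsilon)$. Because $\sum_j\|L^j\|^2\le D^2$, a bound of the same form holds for $\Gamma-\Gamma'$ and $P-P'$, and hence for $PL'\Gamma'-P'L\Gamma$. Thus
$$g\le C\sqrt\nu\,\|\Delta(Z'-Z)\|_F+C\epsilon\sqrt g+C\epsilon^2 .$$
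The inequality $C\epsilon\sqrt g\le g/2+C^2\epsilon^2/2$ finishes the proof. ∎

### B.3 Proof of Lemma 7

*Pathwise bounds.* Let $\eta_t=(K_k-\hat K_k)x_t$. We first show that
$$\sum_{t\text{ regular}}\|z_t\|^2_{U_k^{-1}}\le2\Lambda,\qquad \sum_{t\text{ regular}}\|\eta_t\|^2_{W_k^{-1}}\le4m\log(1+S^2DTX^2).$$

The regular times of episode $k$ form an initial segment $\mathcal R$ of that episode. Put $U^+=U_k+\sum_{\mathcal R}z_tz_t^\top$ and $s_k=\sum_{\mathcal R}\|z_t\|^2_{U_k^{-1}}$. Then
$$1+s_k\le\det U^+/\det U_k\le2 .$$
Hence $s_k\le1$ and $s_k\le2\log(\det U^+/\det U_k)$. Summing over $k$ gives the first bound.

The inequality $s_k\le1$ also implies $\sum_{\mathcal R}x_tx_t^\top\preceq U_k^{xx}$. Recall that $\|v\|^2_{W(V)}=\min_y\|(y,v)\|_V^2$, so that $W$ is monotone and homogeneous. Replacing $y$ by $y-\hat K_k^\top v$ gives
$$\begin{aligned}\|v\|^2_{W(U^+)}&=\|v\|^2_{W_k}+\min_y\Big[\|y\|^2_{U_k^{xx}}+\sum_{\mathcal R}(y^\top x_t+v^\top\eta_t)^2\Big]\\&\ge\|v\|^2_{W_k}+\min_y\sum_{\mathcal R}\big[(y^\top x_t)^2+(y^\top x_t+v^\top\eta_t)^2\big]\\&\ge\|v\|^2_{W_k}+\tfrac12\sum_{\mathcal R}(v^\top\eta_t)^2 .\end{aligned}$$
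Let $s_k'=\sum_{\mathcal R}\|\eta_t\|^2_{W_k^{-1}}$. Block inversion shows that $s_k'\le s_k\le1$, so
$$\log\frac{\det W(U^+)}{\det W_k}\ge\log(1+s_k'/2)\ge s_k'/4 .$$
Summing over $k$ and applying (6) gives the second bound. By Proposition 5, its right side has expectation at most $Cm\log T$.

There are at most $2H\Lambda$ irregular times, by (E1). The two pathwise bounds, (8) and Cauchy–Schwarz therefore yield
$$\mathbb E\sum_t\min\{1,\|z_t\|^2_{U_k^{-1}}\}\le Cd\log T,$$
$$\mathbb E\sum_t\min\{1,\lambda\|\eta_t\|_{W_k^{-1}}\}\le C\lambda\sqrt{mT\log T}+Cd\log T .$$

*Passing to Frobenius norms.* For a fixed matrix $J\ne0$ and a fixed vector $\mu$, Gaussian integration gives
$$\mathbb E\exp\Big(-\frac{\|J(\mu+w_t)\|^2}{\|J\|_F^2}\Big)\le\det\Big(I+\frac{2J^\top J}{\|J\|_F^2}\Big)^{-1/2}\le3^{-1/2}.$$
Since $e^{1/4}/\sqrt3<3/4$, Markov's inequality implies
$$\mathbb P\big(\|J(\mu+w_t)\|\ge\tfrac12\|J\|_F\big)\ge\tfrac14 . \tag{17}$$
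This also holds trivially for $J=0$.

The event $\{t_k<t<t_{k+1}\}$ belongs to $\mathcal F_{t-1}$. On it, $U_k$ and $K_k$ are $\mathcal F_{t-1}$-measurable, and $x_t=\theta_\star z_{t-1}+w_t$. Apply (17) conditionally, first with $J=U_k^{-1/2}Z_k$ and then with $J=W_k^{-1/2}(K_k-\hat K_k)$:
$$\min\{1,f_k(\theta_k)^2\}\le16\,\mathbb E\big[\min\{1,\|z_t\|^2_{U_k^{-1}}\}\mid\mathcal F_{t-1}\big],$$
$$\min\{1,\lambda h_k(\theta_k)\}\le8\,\mathbb E\big[\min\{1,\lambda\|\eta_t\|_{W_k^{-1}}\}\mid\mathcal F_{t-1}\big].$$
Summing over these times proves both claims with $\tau_k-1$ in place of $\tau_k$.

Finally, $\tau_k\le2(\tau_k-1)+\mathbf 1\{\tau_k=1\}$. Since $\ell_k\ge2$ for $k\ge2$, an episode with $\tau_k=1$ is the first, is the last, or contains an irregular time. There are at most $2+2\Lambda$ such episodes, and (8) bounds their contribution by $Cd\log T$. ∎
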